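\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathcal C}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{The Break-Even Sample Size for Estimation of a Normal Mean under Equality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let the mean of a $k$-variate normal distribution with identity covariance matrix satisfy $d$ equality constraints, whose Jacobian is $K$-Lipschitz and has singular values at least 1 on the zero set. We determine how many observations are needed before an estimator that obeys the constraints can be guaranteed a smaller mean squared error than the sample mean. As $d/k\to0$, this number is asymptotic to $c_*K^2k^2/d$ with $c_*=0.0797\ldots$. Above it, the efficient estimator of Klaassen and Susyanto, with overlong Newton steps discarded, beats the sample mean under all such constraints. Below it, there are constraints, depending on the sample size $n$, under which every estimator obeying them has a larger maximum risk than the sample mean.

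If randomization is allowed, obeying the constraints need not cost more than a factor 2. This factor is sharp when $k\to\infty$ and $n=o(K^2k)$. For constraints that express $d=o(k)$ coordinates in terms of the others, we find the limit of the worst case factor when $n$ is proportional to $K^2k$.
\end{abstract}

\section{Introduction}\label{intro}

Let $X_1,\dots,X_n$ be independent normal vectors with unknown mean $\theta\in\RR^k$ and identity covariance matrix. The sample mean $\hat\theta_n$ is efficient, and its normalized risk $nE_\theta|\hat\theta_n-\theta|^2$ equals $k$. Suppose that $\theta$ is known to belong to the nonempty set
\[
M=\{\theta\in\RR^k: S(\theta)=0\},\qquad S:\RR^k\to\RR^d,\quad 1\le d<k .
\]
We call an estimator, possibly randomized, \emph{feasible} if it takes its values in $M$.

Klaassen and Susyanto (2016) turn an efficient estimator in a regular semiparametric model into a feasible estimator that is efficient under the constraint. With $\dot S$ the Jacobian of $S$, their construction in our model is a Newton step followed by a projection,
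\begin{equation}\label{KS}
\theta_n^*=\hat\theta_n-\dot S^T(\hat\theta_n)\bigl(\dot S(\hat\theta_n)\dot S^T(\hat\theta_n)\bigr)^{-1}S(\hat\theta_n),
\qquad
\tilde\theta_n\in\argmin_{\zeta\in M}|\zeta-\theta_n^*| .
\end{equation}
For fixed $S$ the limit distribution of $\sqrt n(\tilde\theta_n-\theta)$ has second moment $k-d$. They ask of the adapted estimator both that it be feasible and that it be at least as accurate as the original one, and in the limit it is; see their Introduction and their Remarks 3.2 and 3.4. We study how far this guarantee can be extended to smaller samples, by their estimator or by any other.

To this end we quantify their conditions of smoothness and full rank. With $\|\cdot\|$ the operator norm, $J$ the identity matrix, and $K>0$, we assume
\begin{equation}\label{class}
\|\dot S(x)-\dot S(y)\|\le K|x-y|,\quad x,y\in\RR^k,
\qquad \dot S(\theta)\dot S^T(\theta)\ge J,\quad\theta\in M .
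\end{equation}
A sphere of radius $1/K$ can be described in this way. Under \eqref{class} the Jacobian has full rank on the open $1/K$-neighborhood of $M$. Since it may degenerate elsewhere, we put $\theta_n^*=\hat\theta_n$ whenever the Newton step in \eqref{KS} is undefined or longer than $1/K$. The quantity of interest is
\begin{equation}\label{R}
R=\sup_{S}\ \inf_{T\ \mathrm{feasible}}\ \sup_{\theta\in M}\ nE_\theta|T-\theta|^2,
\end{equation}
where $S$ runs through the functions satisfying \eqref{class}. The estimator $T$ may be tailored to $S$, and the least favorable $S$ may depend on $n$.

Write $\lambda=K\sqrt{k/n}$ and
\begin{equation}\label{cstar}
c_*=\max_{|u|\le1}\Bigl\{\tfrac1{16}(1+2u-u^2)^2-u^2\Bigr\}=0.0797\ldots .
\end{equation}
The maximum is attained at the root $u_*=0.135\ldots$ of $u^3-3u^2-7u+1$. We shall prove that
\begin{equation}\label{expansion}
R=k-d+c_*\lambda^2k+o(d+\lambda^2k)\qquad\text{as }\lambda\to0,
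\end{equation}
uniformly in $k$ and $d$, and that $\tilde\theta_n$ attains this value. So the constraints gain $d$, and obeying them costs $c_*K^2k^2/n$ in the worst case. With $K=1$ and $k$ large, one correctly specified equation can make every feasible estimator worse than the sample mean in maximum risk until $n$ is of the order $k^2$. We also prove $R\le2k$, with asymptotic equality as $k$ and $\lambda$ tend to infinity.

First order theory for equality constraints goes back to Aitchison and Silvey (1958). Second order theory, in which curvature appears, has been developed by Efron (1975), among others, and for a normal mean on a manifold by Butler and Levit (2007). There the manifold and its dimension are fixed as $n\to\infty$.

If $M$ is convex, projection onto it never increases the Euclidean error. Al-Ghattas (2026) shows that a smaller convex set may nevertheless give the least squares estimator a larger risk than a larger one. Freyberger and Kappenberg (2026) study the risk of projections under linear inequalities, including cases in which projection does harm because the loss uses another metric. These increases in risk concern particular estimators, whereas our lower bounds hold for all feasible ones.

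Closest to the order $k^2$ in \eqref{expansion} is the work of Nemirovski (2000) and Koltchinskii and Zhilova (2021). They show that a twice differentiable functional of a normal mean cannot in general be estimated with mean squared error of smaller order than $(k/n)^2$, for $k\le n$. We borrow their idea of hiding bumps at exponentially many points. Their bounds do not decide whether $R>k$, since a loss in one coordinate might be recovered by shrinkage in the others. To decide this, the total risk, which is of order $k$, has to be determined up to $o(d)$.

A factor 2 is familiar as the cost of sampling from the posterior instead of using its mean; see Blau and Michaeli (2018), who prescribe the distribution of the estimator. We prescribe only its range. We are not aware of an earlier determination of \eqref{R} or of the sample size at which it crosses $k$.

Section \ref{lower} contains the lower bounds. The main theorem, which shows that they are attained, is in Section \ref{upper}. Two subclasses of constraints are treated in Section \ref{examples}, and Section \ref{conclusion} concludes.

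\section{Lower Bounds and Posterior Means}\label{lower}

Replace $\theta$ by $\sqrt n\theta$ and $S$ by $\sqrt nS(\cdot/\sqrt n)$. By sufficiency we may then assume that there is one observation
\begin{equation}\label{shift}
Y=\theta+Z,\qquad Z\sim N(0,J),
\end{equation}
and that \eqref{class} holds with $\kappa=K/\sqrt n$ in place of $K$. Note that $\lambda=\kappa\sqrt k$. We use these units in the proofs. Limits are taken along arbitrary sequences of $(k,d,K,n)$.

Let $\theta$ be uniformly distributed on a finite set $\CC\subset M$, and let $\bar\theta=E(\theta\mid Y)$. Every feasible $T$ satisfies
\begin{equation}\label{bayes}
E|T-\theta|^2=E|\bar\theta-\theta|^2+E|T-\bar\theta|^2
\ge E|\bar\theta-\theta|^2+E\dist^2(\bar\theta,M).
\end{equation}
Hence the right hand side is a lower bound to $R$. We identify $\RR^m$, $m\le k$, with the span of the first $m$ coordinates. If $\CC\subset\RR^m$, the other coordinates of $Y$ do not affect $\bar\theta$.

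The set $\CC$ should be so dense that the first term in \eqref{bayes} is as large as for a continuous prior, and so sparse that $M$ has room to avoid $\bar\theta$. Both can be achieved at once.

\begin{lem}\label{prior}
Let $m\to\infty$, $\rho^2/m\to\infty$, and $\rho=O(m)$. There are finite subsets $\CC$ of the sphere $\{x\in\RR^m:|x|=\rho\}$ and numbers $r\le\sqrt m$ with $r/\sqrt m\to1$ such that, for $\theta$ uniform on $\CC$ and $Y=\theta+Z$ in $\RR^m$,
\begin{itemize}
\item[(a)] $E|\bar\theta-\theta|^2\ge m-1-m^2/\rho^2-o(1)$,
\item[(b)] $P(\dist(\bar\theta,\CC)\ge r)\to1$,
\item[(c)] distinct points of $\CC$ are at least $r$ apart.
\end{itemize}
\end{lem}

\begin{proof}
First let $\theta$ have the uniform distribution $\sigma$ on the whole sphere. We argue as for the van Trees inequality; cf.\ Gill and Levit (1995). Let $T$ be the posterior mean and $V=E|T-\theta|^2\le m$. Then $E\theta^TT=E|T|^2=\rho^2-V$. Write $\Pi_\theta=J-\theta\theta^T/\rho^2$, and let $\varphi$ be the standard normal density on $\RR^m$. For fixed $w$ the vector field $\theta\mapsto\Pi_\theta w$ has divergence $-(m-1)\theta^Tw/\rho^2$ on the sphere. We apply the divergence theorem to $\varphi(y-\theta)\Pi_\theta T(y)$ and integrate over $y$, which gives
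\[
E\,Z^T\Pi_\theta T=(m-1)(1-V/\rho^2).
\]
Furthermore, $E|\Pi_\theta Z|^2=m-1$ and
\[
E|\Pi_\theta T|^2\le E|T|^2-(E\theta^TT)^2/\rho^2=V(1-V/\rho^2).
\]
Since $V<\rho^2$ eventually, the Cauchy--Schwarz inequality yields
\begin{equation}\label{vantrees}
V\ge(m-1)(1-V/\rho^2)\ge m-1-m^2/\rho^2 .
\end{equation}

Next we discretize $\sigma$ by the soft covering argument of Wyner (1975) and Han and Verd\'u (1993). It suffices to obtain (a)--(c) with $r=(1-5\epsilon)\sqrt m$ for each fixed $\epsilon\in(0,1/5)$, and then to let $\epsilon$ tend to 0 slowly. We call a quantity \emph{negligible} if it is $O(e^{-cm})$ for some $c>0$. Put
\[
A=\bigl\{y:\bigl||y|-\rho\bigr|\le\epsilon\sqrt m\bigr\},\qquad
\varphi_0(\theta,y)=\varphi(y-\theta)\,1\{y\in A,\ |y-\theta|^2\ge(1-\epsilon)m\}.
\]
For $|\theta|=\rho$ we have $\rho\le E|\theta+Z|\le(\rho^2+m)^{1/2}=\rho+o(\sqrt m)$. By Gaussian concentration, $1-\int\varphi_0(\theta,y)\,dy$ is negligible, and it does not depend on $\theta$. Moreover,
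\[
\varphi_0\le\Phi:=(2\pi e)^{-m/2}e^{\epsilon m/2},
\]
so that $\Phi\vol(A)\ge1/2$ eventually. Consequently, for large $m$,
\begin{equation}\label{N}
N:=\bigl\lceil\Phi\vol(A)e^{\epsilon m/2}\bigr\rceil\le2(2\pi e)^{-m/2}e^{\epsilon m}\vol(A).
\end{equation}

Draw $\xi_1,\dots,\xi_N$ independently from $\sigma$, with empirical distribution $\sigma_N$. Let $p$ be the density of $Y$ under $\sigma$, let $v(\theta)=(1,\theta/\rho)\in\RR^{m+1}$, and for a distribution $\mu$ on the sphere define
\[
\Delta(\mu)=\int\Bigl|\int v(\theta)\varphi(y-\theta)\,(\mu-\sigma)(d\theta)\Bigr|\,dy .
\]
Replacing $\varphi$ by $\varphi_0$ changes $\Delta(\sigma_N)$ negligibly. After this replacement, bounding the variance at each $y$ shows that its expectation is at most
\[
\int_A\bigl(2\Phi p(y)/N\bigr)^{1/2}dy\le\bigl(2\Phi\vol(A)/N\bigr)^{1/2}\le\sqrt2\,e^{-\epsilon m/4}.
\]

Let $r_0=(1-4\epsilon)\sqrt m$, and let $B(y,t)$ denote a closed ball. For $y,y'\in A$, rotating $y'$ onto the ray through $y$ shows that
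\[
\sigma(B(y,r_0))\le\sigma\bigl(B(y',(1-2\epsilon)\sqrt m)\bigr).
\]
We average over $y'\in A$ and use Fubini's theorem, the bound $\vol B(0,t)\le(2\pi et^2/m)^{m/2}$, and \eqref{N}. This gives
\[
N\sigma(B(y,r_0))\le2e^{\epsilon m}(1-2\epsilon)^m\le2e^{-\epsilon m},\qquad y\in A .
\]
Thus the following three quantities have negligible expectation: $\Delta(\sigma_N)$, the fraction of the $\xi_i$ that have another $\xi_j$ within distance $r_0$, and the mass that $p$ gives to $\bigcup_iB(\xi_i,r_0)$. Fix a realization for which their sum is negligible. Delete the $\xi_i$ that have such a neighbor, and let $\mu$ be uniform on the remaining set $\CC$. Then (c) holds, and $\Delta(\mu)$ is negligible.

Let $\bar\theta(y)$ be the posterior mean under $\mu$. On the sphere, $|\bar\theta(y)-\theta|^2$ is the inner product of $v(\theta)$ with a vector that depends on $y$ only and has length at most $3\rho^2$. So the Bayes risks of $\bar\theta$ under $\mu$ and $\sigma$ differ by at most $3\rho^2\Delta(\mu)=o(1)$. The latter risk is at least $V$, and (a) follows from \eqref{vantrees}.

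Finally, the densities of $Y$ under $\mu$ and $\sigma$ are within $\Delta(\mu)$ in $L_1$. Hence $P(\dist(Y,\CC)>r_0)\to1$ under $\mu$. By (a) we have $E|Y-\bar\theta|^2=m-E|\bar\theta-\theta|^2=o(m)$, which proves (b).
\end{proof}

We shall pin $M$ to the points of $\CC$ and let it bulge between them. The bulge is provided by the next lemma, which is proved in Appendix \ref{appendix}.

\begin{lem}\label{bump}
Let $\CC\subset\RR^m$ be finite and nonempty, let $\kappa,r>0$ and $0\le u<1$, and put $\gamma=\kappa(1-u^2)/4$. There is a differentiable $\psi:\RR^m\to[0,\gamma r^2]$ that vanishes on $\CC$, such that $\frac12u\kappa|x|^2-\psi(x)$ has a $\kappa$-Lipschitz gradient, $|\nabla\psi|\le\kappa r$, and
\begin{equation}\label{minorant}
\psi(x)\ge\gamma\ell^2-\tfrac12(1-u)\kappa|x-y|^2
\end{equation}
for all $x,y\in\RR^m$ and $0\le\ell\le\min\{r,\dist(y,\CC)\}$.
\end{lem}

\begin{prop}\label{lowerbounds}
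If $\lambda\to0$, then $R\ge k-d+c_*\lambda^2k-o(d+\lambda^2k)$. If $k\to\infty$ and $\lambda\to\infty$, then $R\ge(2-o(1))k$.
\end{prop}

\begin{proof}
Let $\lambda\to0$ and put $m=k-d+1$. As $0\le\lambda^2k-\kappa^2m^2\le2\lambda^2d$, it suffices to show
\begin{equation}\label{goal}
R\ge m-1+c_*\kappa^2m^2-o(1+\kappa^2m^2).
\end{equation}
A linear constraint gives $R\ge m-1$, which settles the case $\kappa m\to0$. Passing to subsequences, we may therefore assume that $\kappa m$ is bounded away from 0. Then $m\ge(\kappa m/\lambda)^2\to\infty$. Put
\[
u=u_*,\qquad\kappa_0=(1-\lambda)\kappa,\qquad\rho=1/(u\kappa_0).
\]
Lemma \ref{prior} applies and provides $\CC$ and $r$. Take $\psi$ and $\gamma$ from Lemma \ref{bump} with $\kappa_0$ in place of $\kappa$, and define
\[
s(x)=\frac{|x|^2-\rho^2}{2\rho}-\psi(x),\qquad
S(\theta)=\Bigl(\frac{s(\theta_1,\dots,\theta_m)}{1-\lambda},\ \theta_{m+1},\dots,\theta_k\Bigr)^T .
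\]
The gradient of $s$ is $\kappa_0$-Lipschitz, and $|\nabla\psi|\le\lambda$. The zero set of $s$ contains $\CC$, and on this zero set
\[
\rho\le|x|\le\rho+\gamma r^2\le(1+\lambda^2)\rho .
\]
In particular $|\nabla s|\ge1-\lambda$ there, so $S$ satisfies \eqref{class} with constant $\kappa$.

The ball $B(0,(1+\lambda^2)\rho)$ in $\RR^m$ contains $M$ and $\bar\theta$, and $|\nabla s|\le1+\lambda+\lambda^2$ on it. Since $E(\rho^2-|\bar\theta|^2)=E|\bar\theta-\theta|^2$, we obtain
\begin{align*}
(1+\lambda+\lambda^2)E\dist(\bar\theta,M)&\ge-Es(\bar\theta)
=\frac{E|\bar\theta-\theta|^2}{2\rho}+E\psi(\bar\theta)\\
&\ge(1-o(1))\,\kappa m\Bigl(\frac u2+\frac{1-u^2}4\Bigr).
\end{align*}
Here we have used (a), (b), and \eqref{minorant} with $x=y=\bar\theta$ and $\ell=r$. Now \eqref{bayes}, (a), and Jensen's inequality give
\[
R\ge m-1-u^2\kappa^2m^2+(1-o(1))\tfrac1{16}(1+2u-u^2)^2\kappa^2m^2-o(1),
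\]
which is \eqref{goal}.

For the second claim take $\CC$ and $r$ from Lemma \ref{prior} with $m=\rho=k$. Fix smooth functions $g$ and $\chi$ on $\RR$, with $g$ nondecreasing, such that $g(t)=t-1$ and $\chi(t)=1$ for $t\le2$, and $g(t)=2$ and $\chi(t)=0$ for $t\ge4$. For $w=(x,z)\in\RR^{k-d+1}\times\RR^{d-1}$ put
\[
S_0(w)=\bigl(g(|w|^2),\ \chi(|w|^2)z\bigr).
\]
Its zero set is $\{|x|=1,\ z=0\}$, on which $\dot S_0\dot S_0^T\ge J$. The function $S_0$ is constant for $|w|\ge2$, and its second derivative has operator norm at most a constant $C_0$ that does not depend on $k$ or $d$.

Let $\tau=C_0/\kappa=o(\sqrt k)$, and let $e_1$ be the first unit vector. By (c) the balls $B(\xi,4\tau)$, $\xi\in\CC$, are eventually disjoint. Put $S(\theta)=\tau S_0(e_1+(\theta-\xi)/\tau)$ on $B(\xi,4\tau)$, and $S=(2\tau,0,\dots,0)^T$ outside these balls. This function is smooth and satisfies \eqref{class} with constant $\kappa$. Its zero set contains $\CC$ and lies within distance $2\tau$ of $\CC$. So \eqref{bayes}, (a), and (b) give
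\[
R\ge k-2-o(1)+(1-o(1))(r-2\tau)^2=(2-o(1))k .\qedhere
\]
\end{proof}

\section{Feasible Estimators Attaining the Bounds}\label{upper}

In Section \ref{lower} the constant $c_*$ arose from the choice of the radius $\rho$. A smaller sphere puts $\bar\theta$ farther from $M$, but it also lowers the Bayes risk. The same constant will now arise from an extremal problem on the segment between $\theta$ and the observation.

\begin{thm}\label{main}
Consider the normal model of Section \ref{intro} with $1\le d<k$. Let $R$ be given by \eqref{R}, $c_*$ by \eqref{cstar}, and $\lambda=K\sqrt{k/n}$.
\begin{itemize}
\item[(i)] Let $\tilde\theta_n$ be the estimator \eqref{KS}, with the Newton step omitted if it is undefined or longer than $1/K$. There is an absolute constant $C$ such that
\[
nE_\theta|\tilde\theta_n-\theta|^2\le k-d+c_*\lambda^2k+C\lambda(d+\lambda^2k)
\]
for all $n$, all $S$ satisfying \eqref{class}, and all $\theta\in M$.
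\item[(ii)] If $\lambda\to0$, then $R=k-d+c_*\lambda^2k+o(d+\lambda^2k)$.
\item[(iii)] We always have $R\le2k$. If $k\to\infty$ and $\lambda\to\infty$, then $R/k\to2$.
\end{itemize}
\end{thm}

\begin{proof}
(i) We work in \eqref{shift} with $\theta=0$ and drop the index $n$. Multiplying $S$ by $(\dot S(0)\dot S^T(0))^{-1/2}$ does not change the estimator and does not increase the Lipschitz constant. So we may assume that $B=\dot S(0)$ has orthonormal rows. Then $W=BZ$ and $U=Z-B^TW$ are independent. Write $\delta=\kappa|Z|$, $b=\kappa|Z|^2$, $D=\dot S(Z)$, and
\[
q=S(Z)-W,\qquad h=(D-B)Z,\qquad h_0=(\dot S(U)-B)U .
\]
The Lipschitz condition gives
\begin{equation}\label{sizes}
|q|\le b/2,\qquad|h|\le b,\qquad|h_0|\le b,\qquad|h-h_0|\le2\delta|W| .
\end{equation}
Below, $C$ denotes absolute constants.

Suppose first that $\delta\le1/20$. The singular values of $D$ lie in $[1-\delta,1+\delta]$. The Newton step has length $\ell\le|S(Z)|/(1-\delta)\le2|Z|\le1/\kappa$, so it is taken. We have $|\theta^*|\le3|Z|$ and $|S(\theta^*)|\le\kappa\ell^2/2$.

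On the ball $|w|\le\kappa\ell^2$ in $\RR^d$, the derivative of $w\mapsto w-S(\theta^*+B^Tw)$ has norm at most $3\delta+4\delta^2\le1/2$. Hence this map is a contraction of the ball into itself, and its fixed point shows that $|\tilde\theta-\theta^*|\le\kappa\ell^2$. Since $0\in M$, we also have $|\tilde\theta-\theta^*|\le|\theta^*|$. Therefore
\[
|\tilde\theta|^2\le|\theta^*|^2+3|\theta^*|\kappa\ell^2\le|\theta^*|^2+9\delta\ell^2 .
\]
From $S(Z)=W+q$ and $DZ=W+h$ we get
\[
|\theta^*|^2=|Z|^2+(W+q)^T(DD^T)^{-1}(q-2h-W).
\]
Using $\|(DD^T)^{-1}-J\|\le3\delta$ and the last inequality of \eqref{sizes}, we arrive at
\begin{equation}\label{pointwise}
|\tilde\theta|^2\le|U|^2-2W^Th_0+|q|^2-2q^Th+C\delta\bigl(|W|^2+|q|^2+|h|^2\bigr).
\end{equation}

We claim that
\begin{equation}\label{extremal}
|q|^2-2q^Th\le c_*b^2 .
\end{equation}
Let $q\ne0$, and put $f(t)=q^T(\dot S(tZ)-B)Z/(|q|b)$. This function is 1-Lipschitz with $f(0)=0$. With $u=-f(1)\in[-1,1]$ and $x=|q|/b$ we have
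\[
0<x=\int_0^1f(t)\,dt\le\int_0^1\min\{t,\,1-t-u\}\,dt=\tfrac14(1-2u-u^2);
\]
cf.\ Glaeser (1973). The left hand side of \eqref{extremal} equals $b^2(x^2+2xu)$. The convex function $x^2+2xu$ vanishes at $x=0$, and at $x=(1-2u-u^2)/4$ it equals $(1+2u-u^2)^2/16-u^2$. This proves \eqref{extremal}. Consequently,
\begin{equation}\label{everywhere}
|\tilde\theta|^2\le|U|^2-2W^Th_0+c_*b^2+C\delta(|W|^2+b^2).
\end{equation}

If $\delta>1/20$, then $|\tilde\theta|\le2|\theta^*|\le2(|Z|+1/\kappa)\le42|Z|$ and $|W^Th_0|\le\delta|Z|^2$. As $\delta b^2=\delta^3|Z|^2$, inequality \eqref{everywhere} remains valid with a larger $C$.

We now take expectations in \eqref{everywhere}. We have $E|U|^2=k-d$, and $EW^Th_0=0$ by independence. Furthermore, $Eb^2=\lambda^2k+2\lambda^2$, $E\delta|W|^2\le C\lambda d$, and $E\delta b^2\le C\lambda^3k$. Since $\lambda^2\le\lambda(d+\lambda^2k)$, this proves (i).

(ii) This follows from (i) and Proposition \ref{lowerbounds}.

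(iii) In view of Proposition \ref{lowerbounds} only $R\le2k$ remains to be shown. For every $y\in\RR^k$ there is a distribution $\mu_y$ on $M$ with
\begin{equation}\label{two}
\int|\zeta-\theta|^2\,\mu_y(d\zeta)\le2|y-\theta|^2\qquad\text{for all }\theta\in M .
\end{equation}
To see this, translate $y$ to 0. Among the distributions $\mu$ on $M$, with mean $\bar\mu$ and second moment $s$, minimize $s+|\bar\mu|^2$. This is the $Q$-aggregation criterion of Dai, Rigollet and Zhang (2012). The minimum is attained, because a minimizing sequence has bounded second moments and $M$ is closed. At a minimizer, the derivative in the direction of the point mass at $\theta\in M$ is nonnegative, that is,
\[
|\theta|^2-s+2\bar\mu^T(\theta-\bar\mu)\ge0 .
\]
Hence $s-2\bar\mu^T\theta+|\theta|^2\le2|\theta|^2$, which is \eqref{two}.

Round $Y$ to a point $y$ of a lattice, which avoids questions of measurability, and draw the estimator from $\mu_y$. Letting the mesh tend to 0 gives $R\le2k$.
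\end{proof}

\begin{cor}\label{breakeven}
In the situation of Theorem \ref{main} let $d/k\to0$ and $nd/(K^2k^2)\to\eta\in(0,\infty)$. Then
\[
(R-k)/d\to c_*/\eta-1 .
\]
If $\eta>c_*$, then eventually $\tilde\theta_n$ has smaller risk than the sample mean for every $S$ satisfying \eqref{class} and every $\theta\in M$. If $\eta<c_*$, then eventually there is an $S$ satisfying \eqref{class} for which every feasible estimator has larger risk than the sample mean at some $\theta\in M$.
\end{cor}

\begin{proof}
We have $\lambda^2k/d\to1/\eta$ and hence $\lambda\to0$. Apply (i) and (ii).
\end{proof}

\begin{rem}
The order $K^2k^2/d$ is correct without the condition $d/k\to0$. By (i) there is an absolute constant $C'$ such that $n\ge C'K^2k^2/d$ makes the normalized risk of $\tilde\theta_n$ at most $k-d/2$. Conversely, if $k\to\infty$ and $n=o(K^2k^2/d)$, then $R>k$ eventually. Along subsequences with $d/k\to0$ this follows from Corollary \ref{breakeven}, since $R$ is nondecreasing in $K$. Along subsequences with $d/k$ bounded away from 0 it follows from (iii).
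\end{rem}

\begin{rem}
The lower bound in (ii) does not require exact feasibility. For an arbitrary estimator $T$ we have $|T-\bar\theta|\ge\dist(\bar\theta,M)-\dist(T,M)$ in \eqref{bayes}. So the bound persists for estimators with
\[
\sup_{\theta\in M}nE_\theta\dist^2(T,M)=o(\lambda^2k).
\]
In Corollary \ref{breakeven} this allows a numerical error of $o(\sqrt{d/n})$ in solving $S=0$.
\end{rem}

\begin{rem}
The normal model satisfies the assumptions of Klaassen and Susyanto (2016), so our lower bounds limit every extension of their theorem that is uniform over \eqref{class}. The upper bound (i) uses normality, and we do not claim it for other models. Inequality \eqref{two} involves no model. Up to rounding, it makes any estimator feasible at no more than twice its mean squared error.
\end{rem}

\section{Examples}\label{examples}

Theorem \ref{main} describes the extremes $\lambda\to0$ and $\lambda\to\infty$. For our first subclass of constraints we determine the whole transition between them. The second subclass needs far fewer observations than the worst case.

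\begin{exam}\textbf{Explicit constraints}

Write $\theta=(x,z)\in\RR^{k-d}\times\RR^d$, and let $S(\theta)=z-F(x)$, where $F$ has a $K$-Lipschitz Jacobian. Then \eqref{class} holds, with $\dot S\dot S^T\ge J$ on all of $\RR^k$. Let $R_{\rm ex}$ be defined as in \eqref{R} with the supremum restricted to these constraints. Put
\[
\Gamma(\lambda)=1+\min_{0\le t\le1}\bigl\{(1-t)^2+\lambda^2\omega(t)^2\bigr\},\qquad
\omega(t)=\begin{cases}\frac12t^2,&t\le\frac12,\\[2pt]\frac14-\frac12(1-t)^2,&t\ge\frac12.\end{cases}
\]
This continuous function increases from 1 to 2. It equals $1+\lambda^2/16$ for $\lambda^2\le4$, and $3/2-\lambda^{-2}$ for $4\le\lambda^2\le8$. For $\lambda^2\ge8$ the minimizer solves $\lambda^2t^3=2(1-t)$.
\end{exam}

\begin{thm}\label{explicit}
In the normal model of Section \ref{intro} let $d/k\to0$ and $\lambda\to\lambda_0\in[0,\infty)$. Then $R_{\rm ex}/k\to\Gamma(\lambda_0)$.
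\end{thm}

\begin{proof}
For the lower bound apply Lemma \ref{prior} with $m=\rho=k-d$ and Lemma \ref{bump} with $u=0$, and put $F=(\psi,0,\dots,0)^T$. Then $\CC\subset M$. Let $x,y\in\RR^m$ satisfy $\dist(y,\CC)\ge r$ and $|x-y|=(1-t)r$ with $0\le t\le1$. We have
\[
\psi(x)\ge\kappa r^2\omega(t).
\]
For $t\ge1/2$ this is \eqref{minorant} with $\ell=r$. For $t\le1/2$ it is \eqref{minorant} with $\ell=2tr$ and with $y$ replaced by the point of the segment $[x,y]$ at distance $tr$ from $x$. Points of $M$ with $|x-y|>r$ are farther than $r$ from $y$, and $\Gamma\le2$. Hence $\dist^2(y,M)\ge r^2(\Gamma(\kappa r)-1)$. By \eqref{bayes}, (a), and (b) we obtain $\liminf R_{\rm ex}/k\ge\Gamma(\lambda_0)$.

For the upper bound divide all lengths in \eqref{shift} by $\sqrt k$. Then $Y=\theta+Z/\sqrt k$, and $\dot S$ is $\lambda$-Lipschitz. Fix a small $\epsilon>0$, and round $Y$ to a lattice point $y$ with $|y-Y|\le\epsilon/2$. Let $H_y$ be the compact set of all $\zeta\in M$ such that
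\begin{itemize}
\item the length of $\zeta-y$ lies in $[1-\epsilon,1+\epsilon]$,
\item the component of $\zeta-y$ normal to $M$ at $\zeta$ has length at most $\epsilon$,
\item the vector of the last $d$ coordinates of $\zeta-y$ has length at most $\epsilon$.
\end{itemize}
Since $d/k\to0$, we have $P_\theta(\theta\in H_y)\to1$, uniformly in $F$ and $\theta\in M$.

We claim that for every distribution $\mu$ on $H_y$ there is a point $T\in M$ with
\begin{equation}\label{game}
\int|T-\zeta|^2\mu(d\zeta)\le\Gamma(\lambda)+O(\epsilon).
\end{equation}
Here and below, the constants in $O(\epsilon)$ depend only on an upper bound to $\lambda$.

Translate $y$ to 0. For $\zeta\in H_y$ let $\Pi_\zeta$ be the projection onto the kernel of $\dot S(\zeta)$, and put $\zeta^{(t)}=\zeta-t\Pi_\zeta\zeta$. For $0\le t\le1$,
\[
\zeta^{(t)}=(1-t)\zeta+O(\epsilon),\qquad|S(\zeta^{(t)})|\le\tfrac12\lambda t^2+O(\epsilon).
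\]
Let $\bar\mu$ be the mean of $\mu$, and choose $\zeta_0\in H_y$ with $\zeta_0^T\bar\mu\ge|\bar\mu|^2$. Let $t$ attain the minimum in $\Gamma(\lambda)$. We construct a point $w$ whose last $d$ coordinates form a vector of length $O(\epsilon)$, and which satisfies
\begin{equation}\label{w}
|w|^2-2w^T\bar\mu\le(1-t)^2+O(\epsilon),\qquad|S(w)|\le\lambda\omega(t)+O(\epsilon).
\end{equation}

If $t\le1/2$, take $w=\zeta_0^{(t)}$. If $t>1/2$, let $\mu_s$ be the mixture of $\mu$ and the point mass at $\zeta_0$ with weights $1-s$ and $s$. Its mean satisfies $\bar\mu_s^T\bar\mu\ge0$. Take the least $s\in[0,1]$ with $|\bar\mu_s|\ge2(1-t)(1-\epsilon)$, which exists because $|\zeta_0|\ge1-\epsilon$. Put
\[
w=\int\zeta^{(1/2)}\mu_s(d\zeta)=\tfrac12\bar\mu_s+O(\epsilon).
\]
If $s=0$, then $|w|^2-2w^T\bar\mu=-\frac34|\bar\mu|^2+O(\epsilon)$. If $s>0$, then $|w|=1-t+O(\epsilon)$. In both cases the first part of \eqref{w} holds. Expanding $S$ at $w$ and averaging removes the linear term, and gives
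\begin{align*}
|S(w)|&\le\int|S(\zeta^{(1/2)})|\,\mu_s(d\zeta)+\frac\lambda2\int|\zeta^{(1/2)}-w|^2\mu_s(d\zeta)\\
&\le\frac\lambda8+\frac\lambda2\Bigl(\frac14-(1-t)^2\Bigr)+O(\epsilon).
\end{align*}
This is the second part of \eqref{w}.

The point $T=w-(0,S(w))$ belongs to $M$. For $\zeta\in H_y$ the last $d$ coordinates of $w-\zeta$ have length $O(\epsilon)$, so
\[
|T-\zeta|^2=|w-\zeta|^2+|S(w)|^2+O(\epsilon).
\]
Together with \eqref{w} this proves \eqref{game}. For small $\epsilon$, \eqref{game} also forces $|T-y|\le3$.

A zero-sum game with a continuous payoff on two compact metric spaces has a value and optimal mixed strategies (Glicksberg, 1952). So, if $H_y$ is nonempty, there is a distribution on $M\cap B(y,3)$ whose mean squared distance to each $\zeta\in H_y$ is at most $\Gamma(\lambda)+O(\epsilon)$. Draw the estimator from it. If $H_y$ is empty, take a point of $M$ nearest to $y$. In either case the loss is at most $(3+2|y-\theta|)^2$, which has a bounded second moment. Hence the event $\theta\notin H_y$ contributes $o(1)$ to the risk. Letting $\epsilon\to0$ completes the proof.
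\end{proof}

\begin{exam}\textbf{Quadratic constraints}

Let $S$ satisfy \eqref{class}, and let its components be polynomials of degree at most 2. This covers the normal mean on a circle mentioned by Klaassen and Susyanto (2016). In the proof of Theorem \ref{main} we now have $h=2q$, so that $|q|^2-2q^Th=-3|q|^2$. In \eqref{pointwise} this term absorbs $C\delta(|q|^2+|h|^2)$ as long as $\delta$ is below an absolute constant $\delta_0\le1/20$. For $\delta>\delta_0$ we use $|\tilde\theta|\le2(1+1/\delta_0)|Z|$ and $|W^Th_0|\le\delta|Z|^2$. Thus
\[
|\tilde\theta|^2\le|U|^2-2W^Th_0+C\delta|W|^2+C\delta|Z|^2\,1\{\delta>\delta_0\}.
\]
If $\lambda\le\delta_0/3$, then $P(\delta>\delta_0)\le P(|Z|>3\sqrt k)\le e^{-2k}$. By the Cauchy--Schwarz inequality the last term then has expectation at most $C\lambda ke^{-k}$, and we obtain
\[
nE_\theta|\tilde\theta_n-\theta|^2\le k-d+C\lambda d .
\]
For quadratic constraints a large multiple of $K^2k$ observations therefore suffices to beat the sample mean. The additional factor $k/d$ in Corollary \ref{breakeven} requires a second derivative that varies over distances of order $\sqrt{k/n}$. It cannot be detected by replacing $S$ with its quadratic Taylor polynomial.
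\end{exam}

\section{Conclusion}\label{conclusion}

For a normal mean under the constraints \eqref{class}, with $K^2k/n\to0$, the smallest normalized risk that a feasible estimator can guarantee is
\[
k-d+c_*\frac{K^2k^2}{n}+o\Bigl(d+\frac{K^2k^2}n\Bigr).
\]
The estimator of Klaassen and Susyanto, with overlong steps discarded, attains it. When $d/k\to0$, their asymptotic gain over the unconstrained estimator therefore extends down to $n\sim c_*K^2k^2/d$, and no feasible estimator lowers this constant. When $k\to\infty$ and $n=o(K^2k)$, feasibility can double the risk. For $n$ proportional to $K^2k$ we have found the limit of the risk ratio for $d=o(k)$ explicit constraints only. For the full class \eqref{class} it remains open.

\appendix
\section{Existence of a Bulge with Given Zeros}\label{appendix}

We prove Lemma \ref{bump} by the convex envelope method of Azagra, Le Gruyer and Mudarra (2018). Put $\alpha=(1+u)\kappa$, $\beta=(1-u)\kappa$, and
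\[
g(x)=\min\bigl\{\gamma r^2,\ \tfrac12\alpha\dist^2(x,\CC)\bigr\}.
\]
Let $G$ be the largest convex minorant of $g_1(x)=g(x)+\frac12\beta|x|^2$, and define $\psi(x)=G(x)-\frac12\beta|x|^2$. Then $0\le\psi\le g$. In particular, $\psi\le\gamma r^2$ and $\psi$ vanishes on $\CC$.

The function $g_1$ is a minimum of quadratics with Hessians at most $2\kappa J$. Hence
\[
g_1(x+h)+g_1(x-h)\le2g_1(x)+2\kappa|h|^2 .
\]
Now $G(x)$ is the infimum of $\sum_it_ig_1(x_i)$ over all convex combinations $x=\sum_it_ix_i$. Shifting every $x_i$ by $\pm h$ shows that $G$ satisfies the same inequality. The mollifications of $G$ thus have Hessians between $0$ and $2\kappa J$. Passing to the limit, we see that $G$ is differentiable and that
\[
\tfrac12\kappa|x|^2-G(x)=\tfrac12u\kappa|x|^2-\psi(x)
\]
has a $\kappa$-Lipschitz gradient.

It also follows that $0\le\psi(x+h)\le\psi(x)+h^T\nabla\psi(x)+\frac12\alpha|h|^2$. Minimizing over $h$ gives $|\nabla\psi|^2\le2\alpha\gamma r^2\le\kappa^2r^2$.

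Finally, for $\xi\in\CC$,
\[
\tfrac12\alpha|x-\xi|^2+\tfrac12\beta|x-y|^2\ge\frac{\alpha\beta}{2(\alpha+\beta)}|y-\xi|^2=\gamma|y-\xi|^2 .
\]
So the right hand side of \eqref{minorant} is at most $g(x)$. After addition of $\frac12\beta|x|^2$ it is an affine minorant of $g_1$, and hence of $G$. This proves \eqref{minorant}.

\end{document}
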